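# Minimax Regret for Pricing Several Goods against Unknown Buyer Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller repeatedly posts prices for $m$ goods and observes which bundle each buyer takes. The buyers belong to $K$ types. The seller knows neither their valuations nor their number, and never observes a buyer's type. We give an algorithm with regret $\tilde O(\sqrt{K^mT})$ over $T$ rounds for every fixed $m$, for arbitrary valuations and against an adaptive adversary. It plays multiplicative weights on optimistic revenue estimates, while a second learner searches for the partition of the price space that makes these estimates tight. We prove a matching lower bound for long horizons, which holds even for i.i.d. buyers with monotone valuations. Known types allow regret $\tilde O(\sqrt{KT})$, so not knowing them costs a factor $K^{(m-1)/2}$. For unit-demand buyers we show that the coefficient of $\sqrt T$ is still $K^{\Theta(m)}$, up to logarithmic factors.

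## 1 Introduction

Many sellers serve a market made of a few customer segments, and most sell more than one product. The price of one product then affects the demand for the others. A customer may switch to a substitute, or drop a whole bundle when one part of it becomes too expensive.

The segments are rarely known in advance. A purchase carries no segment label, and the mix of segments can change over time. Revenue is therefore a discontinuous function of the prices, with jumps of changing size at unknown locations. For a single good and i.i.d. buyers, having finitely many segments lowers the regret from $T^{2/3}$ to $\sqrt T$. To our knowledge, whether $\sqrt T$ regret is attainable has been open for every $m\ge2$, even for i.i.d. buyers.

We show that it is attainable, also when an adversary chooses the buyers, and we determine how the regret depends on the number of segments.

**Related work.** For a *single good* and unrestricted valuations, Kleinberg and Leighton [14] establish the rate $\tilde\Theta(T^{2/3})$. The model with $K$ unknown valuations is due to Cesa-Bianchi, Cesari and Perchet [10]. For i.i.d. buyers they prove a lower bound $\Omega(\sqrt{KT})$ and a nearly matching upper bound with an instance-dependent term, which Bacchiocchi et al. [2] remove. For adversarial buyers, [10] treats two valuations, one of them known. These are the closest works to ours, and both search for jumps along a line.

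For *several goods* and adversarial unit-demand buyers, Podimata and Slivkins [15] obtain regret $\tilde O(T^{(z+1)/(z+2)})$, where $z\le m$ is a zooming dimension. Few types do not make $z$ small: a single buyer interested in a single good has an $(m-1)$-dimensional set of optimal prices.

Finitely many *known* types are studied for security games in [4] and for menus in [3]. Rewards are then linear in the indicator vector of the type. A reduction to linear bandits [6, 9] consequently gives expected regret $\tilde O(\sqrt{mKT})$ for our problem against an oblivious adversary.

For *unknown* responses, Sessa et al. [16] run multiplicative weights on optimistic rewards and split the regret into an online learning term and an optimism gap. Our proof uses the same split. Their guarantee requires revealed types and a response of bounded kernel norm, and we have neither. Bollini et al. [8] show that in general Stackelberg games with unknown types, observing the follower's action alone does not allow sublinear regret.

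**Contributions.**

- We construct optimistic revenue estimates for all prices from one observed purchase, and use them in a new algorithm, CellUCB (Theorem 1).
- We obtain regret $\tilde O(\sqrt{K^mT})$ for fixed $m$, with high probability and without knowledge of $K$ (Corollary 2).
- We prove a matching lower bound for long horizons, and a lower bound of order $\sqrt{K^{\lceil m/2\rceil}T}$ for unit-demand buyers (Theorem 3).

## 2 Problem Setup

Buyers choose from a known family $\mathcal B\subseteq2^{[m]}$ of $n\ge2$ bundles, with $\emptyset\in\mathcal B$. We speak of *combinatorial* buyers when $\mathcal B=2^{[m]}$, and of *unit-demand* buyers when $\mathcal B$ consists of $\emptyset$ and the singletons. Under a price vector $p\in[0,1]^m$, bundle $a$ costs $p(a)=\sum_{i\in a}p_i$.

A *type* $\theta$ consists of a valuation $v:\mathcal B\to[0,1]$ with $v(\emptyset)=0$ and a ranking of $\mathcal B$ used to break ties. Its *response* $y_\theta(p)$ is the highest-ranked maximizer of $v(a)-p(a)$. Round $t$ proceeds as follows.

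1. The seller chooses a distribution $\mu_t$ over price vectors.
2. The adversary, knowing the past and $\mu_t$, chooses a type $\theta_t$. We write $y_t=y_{\theta_t}$.
3. The seller posts $p_t\sim\mu_t$, observes only the bundle $c_t=y_t(p_t)$, and earns $p_t(c_t)$.

The adversary uses at most $K$ distinct types in total. The seller knows $T$, and its regret is

$$R(T)=\sup_{p\in[0,1]^m}\sum_{t=1}^Tp(y_t(p))-\sum_{t=1}^Tp_t(c_t).$$

No buyer pays more than 1. The revenue of $p$ in round $t$ is therefore $r_t(p)=r(p,y_t(p))$, where $r(p,a)=\min\{1,p(a)\}$.

**Law of demand.** Every response function $y$ satisfies

$$y(p)=a\ne b=y(q)\quad\Longrightarrow\quad p(a)-p(b)<q(a)-q(b).\tag{1}$$

Indeed, $p(a)-p(b)\le v(a)-v(b)\le q(a)-q(b)$, and the fixed ranking rules out two equalities. This is a strict form of weak monotonicity [7].

## 3 Proposed Approach

Fix a finite set $\mathcal P$ of $M$ price vectors. A partition $\Pi$ of $\mathcal P$ *fits* a response function if the function is constant on each cell of $\Pi$. With a fitting partition, one purchase would reveal the revenue on a whole cell. The seller does not know such a partition. We therefore build an estimate that is optimistic for every partition and tight for those that fit.

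Each buyer sees only one price vector, so we need quantities that are sums of terms involving one response each. Two consequences of (1) provide them.

**Detecting a switch.** For $q,q'\in\mathcal P$, let

$$\rho_{q,q'}(c)=\big|\{c'\in\mathcal B:\ q'(c')-q(c')<q'(c)-q(c)\}\big|\in\{0,\dots,n-1\}.$$

By (1), the difference

$$\mathrm{sw}_t(q,q')=\rho_{q,q'}(y_t(q))-\rho_{q,q'}(y_t(q'))\tag{2}$$

is $0$ if $y_t(q)=y_t(q')$, and at least $1$ otherwise.

**Excluding a bundle.** Let $C$ be the cell of $\Pi$ that contains $p$. For each ordered pair $e=(a,b)$ of distinct bundles, let

$$C_e=\{q\in C:\ q(a)-q(b)\ge p(a)-p(b)\}.$$

This set contains $p$. By (1),

$$y_t(p)=b\quad\Longrightarrow\quad y_t(q)\ne a\ \text{ for all }q\in C_{(a,b)}.\tag{3}$$

**The estimate.** Let $\mu_t$ have full support on $\mathcal P$, and let $\mu_t|S$ denote $\mu_t$ conditioned on $S$. After observing $(p_t,c_t)$, compute for each pair $(p,\Pi)$

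$$W^+=\frac{\mathbf 1\{p_t\in C\}}{\mu_t(C)}\Big(r(p,c_t)+\sum_e\mathbb E_{q\sim\mu_t|C_e}\,\rho_{p_t,q}(c_t)\Big),$$

$$W^-=\sum_e\frac{\mathbf 1\{p_t\in C_e\}}{\mu_t(C_e)}\,\mathbb E_{q\sim\mu_t|C}\,\rho_{q,p_t}(c_t),\qquad h=\sum_e\frac1{\mu_t(C_e)}.$$

For a parameter $\gamma>0$, the optimistic estimate is

$$\hat r_t(p,\Pi)=\begin{cases}W^+-W^-+\gamma h&\text{if }\gamma h\le1,\\ 1&\text{otherwise.}\end{cases}\tag{4}$$

A distribution in place of either argument of $\hat r_t$ denotes the corresponding average.

The term $\gamma h$ is a confidence bonus as in Exp3.P [1]. Importance weights over one-sided sets appear in [11]. Observable bounds on the variation within a cell are used for contracts in [13].

### 3.1 The CellUCB Algorithm

The algorithm keeps a distribution $\mu_t$ over prices and a distribution $w_t$ over a finite family $\mathcal F$ of partitions. The first seeks a large optimistic revenue. The second seeks a small one, which favors the partitions that fit.

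> **Algorithm 1: CellUCB**
>
> **Input:** $\mathcal P$, $\mathcal F$, parameters $\gamma,\eta,\eta'$. Let $\mu_1$ and $w_1$ be uniform.
>
> For $t=1,\dots,T$:
> 1. Post $p_t\sim\mu_t$ and observe $c_t$.
> 2. Compute $\hat r_t(p,\Pi)$ from (4) for all $p\in\mathcal P$ and $\Pi\in\mathcal F$.
> 3. Set $\mu_{t+1}(p)\propto\mu_t(p)\exp(\eta\,\hat r_t(p,w_t))$.
> 4. Set $w_{t+1}(\Pi)\propto w_t(\Pi)\exp(-\eta'\,\hat r_t(\mu_t,\Pi))$.

**Theorem 1.** *Suppose every partition in $\mathcal F$ has at most $N$ cells, and some partition in $\mathcal F$ fits all of $y_1,\dots,y_T$. For $\delta\in(0,1)$, let $\Lambda=1+\ln T$, $\iota=\ln(3M/\delta)$ and $\iota'=\ln(3|\mathcal F|/\delta)$. Run CellUCB with*

$$\gamma=n\sqrt{\frac{\iota}{NT\Lambda}},\qquad\eta=\frac{\gamma}{2n^4},\qquad\eta'=\frac{\sqrt{2\iota'/T}}{2n^3\Lambda}.$$

*Then, with probability at least $1-\delta$,*

$$\max_{p\in\mathcal P}\sum_{t=1}^T\big(r_t(p)-r_t(p_t)\big)\le8n^3\sqrt{NT\Lambda\iota}+8n^3\Lambda\sqrt{T\iota'}.$$

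The first term corresponds to a bandit with one arm per cell, and the second to the search for a fitting partition. The proof uses only (1) and the fact that $r$ is a known function with values in $[0,1]$. It therefore also covers objectives other than revenue, such as choosing road tolls from a finite set for drivers with private route costs.

### 3.2 Pricing with an Unknown Number of Types

A set of types *induces* the partition of $\mathcal P$ whose cells are the maximal sets on which all their responses are constant. We run CellUCB on a price grid, with the family of induced partitions that have at most $N$ cells. The gap between optimistic and realized revenue is observable, so the seller can double $N$ whenever this gap grows too large.

**Corollary 2.** *There is an algorithm, given only $\mathcal B$, $T$ and $\delta$, that guarantees with probability at least $1-\delta$*

$$R(T)=O\Big(n^4\sqrt{m\,(K+1)^m\,T}\;\ln^{3/2}(2mT/\delta)\Big),$$

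*with an absolute constant. For unit-demand buyers, $(K+1)^m$ can be replaced by $\binom{K+m}{m}$.*

The bound does not depend on how far apart the valuations are or on how often each type appears. The algorithm enumerates partitions, so it is not computationally efficient.

## 4 Lower Bounds

For fixed $m$, the $K$ types are described by $O(K)$ numbers. One might therefore expect regret $\tilde O(\sqrt{KT})$, as for known types. The next result rules this out.

**Theorem 3.** *Let $d=m$ for combinatorial buyers and $d=\lceil m/2\rceil$ for unit-demand buyers. There is an absolute constant $c_0$ such that the following holds for $K\ge16m^2$ and $T\ge K^{c_0m}$. For every algorithm, there is a distribution on at most $K$ types with monotone valuations such that i.i.d. buyers from this distribution give*

$$\mathbb E\,R(T)\ge\frac1{80}\sqrt{\Big(\frac K{4m}\Big)^{d}\,T}.$$

Combine this with Corollary 2 for $\delta=1/T$. For combinatorial buyers and this range of $K$ and $T$, **the minimax regret is $\sqrt{K^mT}$**, up to a factor $\ln^{3/2}T$ and factors depending only on $m$. This holds for both i.i.d. and adversarial buyers.

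The proof starts from a market with about $(K/4m)^d$ optimal price vectors. For each of them, we replace a small amount of $O(d)$ existing types by $O(d^2)$ new ones. The replacement raises the revenue at the chosen vector, and leaves the distribution of purchases exactly unchanged at all the other optimal vectors. The seller must then test the optimal vectors one at a time.

## 5 Conclusions

Finitely many buyer types suffice for $\sqrt T$ regret with any number of goods, even when the types are unknown, unlabeled and adversarially ordered. For combinatorial buyers and long horizons, the optimal dependence on their number is $K^{m/2}$. We have not determined the exact exponent of $K$ for unit-demand buyers, which lies between $\lceil m/2\rceil/2$ and $m/2$. The optimal regret for shorter horizons and the design of efficient algorithms also remain open.

## Broader Impact

This work is theoretical. The algorithm sets prices without using a buyer's identity. It maximizes revenue, which need not maximize buyer welfare.

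# Supplementary Material

## A Properties of the Optimistic Estimate

Let $\mathbb E_t$ denote expectation over $p_t\sim\mu_t$, given the past and $\theta_t$. Write $\beta_t(p,\Pi)=\min\{1,\gamma h\}$.

**Lemma 4.** *Let $1/T\le\gamma\le1$ and $\eta=\gamma/(2n^4)$. For every $t$, $p$ and $\Pi$:*

- *(a) $\mathbb E_t\exp\big(\eta(r_t(p)-\hat r_t(p,\Pi))\big)\le1$.*
- *(b) If $\Pi$ fits $y_t$, then $\mathbb E_t\hat r_t(p,\Pi)\le r_t(p)+\beta_t(p,\Pi)$.*
- *(c) $\eta|\hat r_t(p,\Pi)|\le1$ and $\eta\,\mathbb E_t\hat r_t(p,\Pi)^2\le3\beta_t(p,\Pi)$.*
- *(d) Every cell $C$ of $\Pi$ satisfies $\sum_{q\in C}\mu_t(q)\beta_t(q,\Pi)\le n^2\gamma\Lambda$.*
- *(e) $\sum_{q\in\mathcal P}\mu_t(q)|\hat r_t(q,\Pi)|\le1+n^3\Lambda$.*

*Proof.* If $\gamma h>1$, then $\hat r_t=\beta_t=1$ and (a)–(c) are immediate. For these three parts, assume $\gamma h\le1$ and put $W=W^+-W^-$.

Draw $q_0\sim\mu_t|C$ and $q_e\sim\mu_t|C_e$ independently. The definitions give

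$$\mathbb E_tW=\mathbb E\Big[r(p,y_t(q_0))+\sum_e\mathrm{sw}_t(q_0,q_e)\Big].\tag{5}$$

Every term in the bracket is nonnegative. If $y_t(q_0)=y_t(p)$, the first term equals $r_t(p)$. Otherwise let $a=y_t(q_0)$ and $b=y_t(p)$. By (3) we have $y_t(q_{(a,b)})\ne a$, so $\mathrm{sw}_t(q_0,q_{(a,b)})\ge1\ge r_t(p)$. Hence $\mathbb E_tW\ge r_t(p)$. If $\Pi$ fits $y_t$, the bracket always equals $r_t(p)$, which proves (b).

There are $n(n-1)$ ordered pairs, and $\mu_t(C)\ge\mu_t(C_e)$ for each. It follows that $0\le W^\pm\le nh$ and $\mathbb E_tW^\pm\le n^3$. Therefore

$$|W|\le nh,\qquad\mathbb E_tW^2\le nh\,\mathbb E_t[W^++W^-]\le2n^4h=\gamma h/\eta.$$

In particular $\eta|W|\le1/(2n^3)$, and so $\eta|\hat r_t|\le1$. Also $\eta\,\mathbb E_t\hat r_t^2\le2\gamma h+2\eta(\gamma h)^2\le3\gamma h$. This proves (c).

Since $e^x\le1+x+x^2$ for $x\le1$,

$$\mathbb E_te^{-\eta W}\le1-\eta r_t(p)+\eta\gamma h\le e^{-\eta r_t(p)+\eta\gamma h},$$

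which is (a).

For (d), fix $e=(a,b)$ and list the points $q$ of $C$ in decreasing order of $q(a)-q(b)$. Let $u_i$ be the mass of the first $i$ points. The set $C_e$ belonging to the $i$-th point has mass at least $u_i$, and

$$\sum_i(u_i-u_{i-1})\min\{1,\gamma/u_i\}\le\int_0^1\min\{1,\gamma/u\}\,du=\gamma\big(1+\ln(1/\gamma)\big)\le\gamma\Lambda.$$

Sum over $e$, using $\min\{1,\gamma h\}\le\sum_e\min\{1,\gamma/\mu_t(C_e)\}$.

For (e), note that $W$ vanishes outside the cell of $p_t$. Thus $|\hat r_t(q,\Pi)|\le1$ outside that cell, and $|\hat r_t(q,\Pi)|\le1+n\beta_t(q,\Pi)/\gamma$ inside it. Apply (d). ∎

## B Proof of Theorem 1

Put $A=n^3\sqrt{NT\Lambda\iota}$, $D=n^3\Lambda\sqrt{T\iota'}$ and $H=2n^3\Lambda$. The theorem is trivial if $A>T$, so assume $A\le T$. Then $N\Lambda\le T$, which gives $\gamma\ge1/T$. Also $\gamma=A/(n^2N\Lambda T)\le1$, so Lemma 4 applies. The parameters satisfy

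$$\iota/\eta=2A,\qquad TNn^2\gamma\Lambda=A.$$

For $\tau\le T$, split the regret of the first $\tau$ rounds as

$$\underbrace{\max_{p\in\mathcal P}\sum_{t\le\tau}\big(r_t(p)-\hat r_t(\mu_t,w_t)\big)}_{R_1(\tau)}+\underbrace{\sum_{t\le\tau}\big(\hat r_t(\mu_t,w_t)-r_t(p_t)\big)}_{R_2(\tau)}.$$

We prove the following statement without assuming that a fitting partition exists. With probability at least $1-\delta$, for all $\tau\le T$,

$$R_1(\tau)\le7A+2D,\tag{6}$$

$$R_2(\tau)\le A+6D\quad\text{whenever some }\Pi\in\mathcal F\text{ fits }y_1,\dots,y_\tau.\tag{7}$$

Adding (6) and (7) gives the theorem.

We use the maximal Azuma–Hoeffding inequality. If each $X_t$ lies in a fixed interval of length $c$, then with probability at least $1-\delta'$ we have $\sum_{t\le\tau}(X_t-\mathbb E_tX_t)\le c\sqrt{T\ln(1/\delta')/2}$ for all $\tau\le T$.

**Bounding $R_1$.** By Lemma 4(a) and convexity, $\exp\big(\eta\sum_{t\le\tau}(r_t(p)-\hat r_t(p,w_t))\big)$ is a supermartingale for each $p$. Ville's inequality and a union bound give, with probability at least $1-\delta/3$, for all $p$ and $\tau$,

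$$\sum_{t\le\tau}r_t(p)\le\sum_{t\le\tau}\hat r_t(p,w_t)+2A.$$

Let $Q_t=\eta\sum_p\mu_t(p)\hat r_t(p,w_t)^2$. Since $\eta|\hat r_t|\le1$,

$$\ln\sum_p\mu_t(p)e^{\eta\hat r_t(p,w_t)}\le\eta\,\hat r_t(\mu_t,w_t)+\eta Q_t.$$

Summing over $t$ and using $\mu_{\tau+1}(p)\le1$ yields

$$\sum_{t\le\tau}\hat r_t(p,w_t)\le\sum_{t\le\tau}\hat r_t(\mu_t,w_t)+\frac{\ln M}\eta+\sum_{t\le\tau}Q_t.$$

Here $\ln M/\eta\le2A$. By Lemma 4(c,e), $Q_t\in[0,H]$. By Jensen's inequality and Lemma 4(c,d), $\mathbb E_tQ_t\le3Nn^2\gamma\Lambda$. So with probability at least $1-\delta/3$, we have $\sum_{t\le\tau}Q_t\le3A+2D$ for all $\tau$. This proves (6).

**Bounding $R_2$.** Exponential weights with rate $\eta'$ and losses in an interval of length $c$ has regret at most $\ln|\mathcal F|/\eta'+\eta'c^2\tau/8$ after $\tau$ rounds [12, Theorem 2.2]. By Lemma 4(e) we may take $c=2H$. Thus, for every $\Pi\in\mathcal F$,

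$$R_2(\tau)\le\sum_{t\le\tau}X_t^\Pi+3D,\qquad X_t^\Pi=\hat r_t(\mu_t,\Pi)-r_t(p_t).$$

Each $X_t^\Pi$ lies in an interval of length $3+2n^3\Lambda\le2H$. With probability at least $1-\delta/3$, for all $\Pi$ and $\tau$,

$$\sum_{t\le\tau}X_t^\Pi\le\sum_{t\le\tau}\mathbb E_tX_t^\Pi+3D.$$

If $\Pi$ fits $y_t$, Lemma 4(b,d) gives $\mathbb E_tX_t^\Pi\le Nn^2\gamma\Lambda=A/T$. This proves (7). ∎

## C Proof of Corollary 2

**Discretization.** Let $\mathcal P$ consist of the vectors in $[0,1]^m$ whose coordinates are multiples of $1/(mT)$, so $M=(mT+1)^m$. We use the standard discounting argument attributed to Nisan (see [5]). Given $p$, put $\alpha=T^{-1/2}$ and round $(1-\alpha)p$ down to $p'\in\mathcal P$. Every bundle $c$ then satisfies

$$(1-\alpha)p(c)-\alpha^2\le p'(c)\le(1-\alpha)p(c).$$

Let $a=y_t(p)$ and $b=y_t(p')$. By (1),

$$p(a)-p(b)\le p'(a)-p'(b)\le(1-\alpha)(p(a)-p(b))+\alpha^2,$$

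so $p(b)\ge p(a)-\alpha$. Hence $p'(b)\ge(1-\alpha)(p(a)-\alpha)-\alpha^2\ge p(a)-2\alpha$. Restricting to $\mathcal P$ therefore costs at most $2\sqrt T$.

**Number of cells.** Let $N^*$ be the number of cells induced by the distinct types that the adversary uses. Let $x(p)\in\{0,\dots,K\}^m$ count, for each good, how many of these types buy it at $p$.

Suppose $p$ and $q$ lie in different cells. Summing (1) over the types whose responses differ gives $\langle q-p,\,x(p)-x(q)\rangle>0$, so $x(p)\ne x(q)$. Therefore $N^*\le(K+1)^m$. For unit-demand buyers the coordinates of $x(p)$ sum to at most $K$, so $N^*\le\binom{K+m}m$.

**Number of partitions.** Let $\mathcal F_N$ be the family of induced partitions with at most $N$ cells. It contains the one-cell partition, induced by a type that never buys.

A response on $\mathcal P$ is determined by the pairwise comparisons of bundles. Each comparison is a threshold in $p(a)-p(b)$, and has at most $M+1$ possible outcomes on $\mathcal P$. A partition in $\mathcal F_N$ is induced by at most $N$ types, since we can add types one at a time and keep only those that create a new cell. Thus

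$$\ln|\mathcal F_N|\le Nn^2\ln(M+1).$$

**Doubling.** In phase $i=0,1,\dots$, start CellUCB afresh with $N=2^i$, family $\mathcal F_N$, horizon $T$ and confidence $\delta/T$. Let $A_i,D_i$ be the corresponding values of $A,D$. End the phase as soon as its own sum $R_2$, which the seller can compute, exceeds $A_i+6D_i$. The counts above give

$$A_i+D_i=O\big(n^4\sqrt{m2^iT}\,\ln^{3/2}(2mT/\delta)\big).$$

There are at most $T$ phases. So with probability at least $1-\delta$, (6) and (7) hold in every phase with $A_i\le T$. Work on this event, and let $i^*=\lceil\log_2N^*\rceil$.

If $A_{i^*}>T$, the corollary follows from $R(T)\le T$. Otherwise, (7) shows that phase $i^*$, if reached, is never ended by the test. One round increases $R_2$ by at most $H\le2D_i$, so phase $i\le i^*$ has regret at most $8A_i+10D_i$. Summing this geometric series and adding $2\sqrt T$ completes the proof. ∎

## D Proof of Theorem 3

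### D.1 Building blocks

Let $L=\lceil K/(4m)\rceil\ge4$. For $0\le i\le L$, obtain $\phi_i$ by writing $i$ in base 2 and reading the digits in base 3. Then $0=\phi_0<\dots<\phi_L\le L^2$. Comparing ternary digits shows that

$$\phi_i+\phi_{i'}=2\phi_{i''}\quad\Longrightarrow\quad i=i'=i''.\tag{8}$$

Set

$$\Delta_s=\frac{(32L^2)^{-s}}{4m},\qquad\sigma_s=\frac{\Delta_s}{16},\qquad\xi=\frac{\Delta_d}4,\qquad\kappa=\frac1{256m^2},\qquad\zeta=\frac{\kappa\xi}2.$$

For $s\ge1$ we have $\phi_L\Delta_s\le\Delta_{s-1}/32\le1/(128m)$.

**Types defined by bids.** Each construction has $2d$ distinct *special* bundles $a_1,b_1,\dots,a_d,b_d$, with $b_d=\emptyset$. A type bids $0$ on $\emptyset$ and places bids of at most 1 on some other special bundles. Its value for a bundle is its largest bid on a subset of that bundle. It ranks the special bundles above all others.

Such a valuation is monotone, and the type always buys a special bundle of price at most 1. Its utility $\psi_\theta(p)$ is the maximum of bid minus price over its bids. If all goods in special bundles have positive prices, it buys the highest-ranked bundle whose own bid attains this maximum.

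The *loyal* type of a special bundle $c$ ranks $c$ first and, if $c\ne\emptyset$, bids 1 on it. It buys $c$ whenever $p(c)\le1$.

Write $z_s(p)=p(a_s)-p(b_s)$. Given numbers $z_{s,0}<\dots<z_{s,L}$, the *threshold* type $\theta_{s,i}$ ranks $a_s$ first and $b_s$ second. For $s<d$, it bids $1/2+z_{s,i}$ on $a_s$ and $1/2$ on $b_s$. For $s=d$, it bids $z_{d,i}$ on $a_d$. Whenever $p(b_s)\le1/2$, it buys $a_s$ if $z_s(p)\le z_{s,i}$, and $b_s$ otherwise.

**Equal-revenue masses.** We use a variant of the usual equal-revenue distribution (cf. [10, 14]). Consider a grid $\xi\le x_0<\dots<x_L\le\min\{1/2,9x_0/8\}$ with gaps at least $\Delta_d$. Let $\omega\ge\kappa$ and $0\le g\le\omega/8$. The *$(\omega,g)$-masses* are the measure $\lambda$ on the grid defined by

$$g+\lambda([x_i,\infty))=(g+\omega)x_0/x_i.$$

The total mass is $\omega$. The top atom has mass at least $7\omega/8$, and every atom has mass at least $\kappa\Delta_d\ge\zeta$.

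Put $f(x)=x\big(g+\lambda([x,\infty))\big)$ and $f^*=(g+\omega)x_0$. If $x\le x_L$ and $x_i$ is the least grid point with $x_i\ge x$, then

$$f^*-f(x)=(g+\omega)\frac{x_0}{x_i}(x_i-x)\ge\tfrac89\kappa\,(x_i-x).$$

If $g=0$ and $x>x_L$, then $f(x)=0$. Say that $x$ is *close* to $x_i$ if $x\in(x_i-\xi,x_i]$. For $x\le x_L$, and for every $x$ when $g=0$, we obtain

$$f(x)\le f^*\text{, with equality on the grid, and }f(x)\le f^*-\zeta\text{ unless }x\text{ is close to a grid point.}\tag{9}$$

### D.2 The base markets

We define a distribution $\nu_0$ for each class of buyers. Each uses some linear forms of $p$. Every form has a level $s\in[d]$ and a grid indexed by $i\in\{0,\dots,L\}$.

For $j\in\{0,\dots,L\}^d$, let $G_j$ be the set of prices at which each form of level $s$ is close to its grid point of index $j_s$, for all $s$. Let $p^j\in G_j$ be a price at which the forms equal those grid points. The sets $G_j$ are disjoint, and we write $G=\bigcup_jG_j$.

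**Combinatorial buyers ($d=m$).** Take $a_s=\{1,\dots,s\}$ and $b_s=[m]\setminus a_s$. The only form of level $s$ is $z_s$, with grid $z_{s,i}=s/(4m)+\phi_i\Delta_s$. We have

$$p(a_s)=\frac{z_m+z_s}2,\qquad p(b_s)=\frac{z_m-z_s}2.\tag{10}$$

Also $p_1=(z_1+z_m)/2$ and $p_s=(z_s-z_{s-1})/2$ for $s\ge2$. Hence each $p^j$ exists, and all prices are positive on $G$. Assign mass as follows.

- The threshold types of each level $s<m$ get the $(\kappa,0)$-masses.
- The threshold types of level $m$ get the $(1/2,2m\kappa)$-masses.
- The loyal type of each $a_s$ gets $2\kappa$, and that of each nonempty $b_s$ gets $\kappa$.
- The loyal type of $\emptyset$ gets the remainder.

Suppose $z_m(p)\le z_{m,L}$, so that every bundle costs at most $1/2$. The threshold types of a level $s<m$ then pay $\kappa p(b_s)+f_s(z_s)$ in total, where $f_s$ is the function $f$ for that level. Adding the loyal types of $a_s$ and $b_s$ gives $2\kappa z_m+f_s(z_s)$. The loyal type of $a_m$ pays $2\kappa z_m$. The expected revenue is therefore $\sum_{s\le m}f_s(z_s)$, and (9) applies to each term.

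If instead $z_m(p)>z_{m,L}$, the revenue is at most $4m\kappa\le1/64$, whereas $\sum_sf_s^*\ge1/8$.

**Unit-demand buyers ($d=\lceil m/2\rceil$).** The $2d-1$ nonempty special bundles are distinct single goods. Any remaining good is never bought. Assign mass as follows.

- The form $z_d=p(a_d)$ has grid $3/8+\phi_i\Delta_d$. Its threshold types get the $(1/2,\kappa)$-masses.
- For $s<d$, the form $z_s$ has grid $1/4+2\phi_i\Delta_s$. Its threshold types get the $(\kappa,0)$-masses.
- For $s<d$, the form $p(a_s)$ has level $s$ and grid $3/8+\phi_i\Delta_s$. For each grid value, add a type that bids this value on $a_s$ alone and ranks $a_s$ first. These types get the $(1/(4m),\kappa)$-masses.
- For $s<d$, treat $p(b_s)$ in the same way, with grid $1/8-\phi_i\Delta_s$ and the $(1/(4m),2\kappa)$-masses on the sorted grid.
- The loyal type of each special good gets $\kappa$, and that of $\emptyset$ gets the remainder.

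If no special good is priced above the top of its grid, the expected revenue is the sum of the functions $f$ over all forms. Here the terms $gx$ account for the loyal types and for the base payment $p(b_s)$ of the threshold types.

If some special good is priced above its grid, its single-bid types pay nothing. Relative to $\sum f^*$, this loses at least $1/(40m)$. Every other single-bid family pays at most its own $f^*$. The remaining types pay at most $2m\kappa=1/(128m)$ in total, so the net loss exceeds $\zeta$.

Finally, suppose the three forms of a level $s<d$ are close to grid points. Let the indices be $i,i',i''$ for $p(a_s),p(b_s),z_s$ respectively. Then $|\phi_i+\phi_{i'}-2\phi_{i''}|\Delta_s<3\xi<\Delta_s$, and (8) gives $i=i'=i''$. So a price at which every form is close to a grid point belongs to $G$.

**Common properties.** Both markets satisfy the following, with $R^*=\sum f^*$.

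- **(P1)** The largest expected revenue is $R^*$, attained at every $p^j$. Outside $G$ the expected revenue is at most $R^*-\zeta$.
- **(P2)** On $G_j$, the type $\theta_{s,i}$ buys $a_s$ if $j_s\le i$, and $b_s$ otherwise. Goods in special bundles have positive prices there, and special bundles cost at most $2/5$. Moreover $p(a_d)\le p^j(a_d)$ on $G_j$, and $p^j(a_d)\ge1/4$.
- **(P3)** Each threshold type has mass at least $\zeta$, and each loyal type at least $\kappa$. The type $\theta_{d,L}$ and the loyal type of $\emptyset$ each have mass at least $1/5$.
- **(P4)** Let $s<d$, $p\in G_j$ and $k\in\{0,\dots,L\}^d$. For $s'>s$, the prices of $a_{s'}$ and $b_{s'}$ differ between $p$ and $p^k$ by at most $\sigma_s$. The numbers $p(a_s)-p^k(a_s)$ and $p^k(b_s)-p(b_s)$ are both at most $-5\sigma_s$ if $j_s<k_s$, both in $[-\sigma_s,\sigma_s]$ if $j_s=k_s$, and both at least $5\sigma_s$ if $j_s>k_s$.

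Property (P1) follows from (9) and the revenue calculations. Properties (P2) and (P3) follow from the definitions.

For (P4), a form of level $s'>s$ changes by at most $\phi_L\Delta_{s'}+\xi\le\sigma_s$. A form of level $s$ changes by at most $\xi\le\sigma_s$ if $j_s=k_s$. Otherwise it changes by at least $\Delta_s-\xi\ge15\sigma_s$, in the direction from its grid point $k_s$ to its grid point $j_s$. This gives (P4) directly for unit-demand buyers, and through (10) for combinatorial buyers.

### D.3 Hiding a gain at one optimal price

For a finite measure $U$ on types, let $U[p]$ be the measure on bundles that it induces at price $p$. Let $[c]$ be the unit mass on bundle $c$.

**Lemma 5.** *For every $k\in\{1,\dots,L\}^d$ there are nonnegative measures $U$ and $V$ on types, each of mass $3^{d-1}$, such that for all $j$ and all $p\in G_j$,*

$$V[p]-U[p]=\mathbf 1\{j=k\}\,\big([a_d]-[\emptyset]\big).$$

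*The measure $U$ is supported on threshold types, and $V$ on at most $2d^2$ types defined by bids.*

*Proof.* Fix $s<d$, and let $u$ be a type that bids only on bundles $a_{s'},b_{s'}$ with $s'>s$. For $c\in\{a_s,b_s\}$, define the *high* and *low* bids on $c$ as

$$p^k(c)+\psi_u(p^k)+3\sigma_s\qquad\text{and}\qquad p^k(c)+\psi_u(p^k)-3\sigma_s.$$

Form three types from $u$, keeping its ranking. The type $u^a$ adds the high bid on $a_s$. The type $u^b$ adds the high bid on $b_s$. The type $u^{ab}$ adds both low bids.

Let $p\in G_j$. By (P4), $|\psi_u(p)-\psi_u(p^k)|\le\sigma_s$. The utility of a new bid on $c$, minus $\psi_u(p)$, is therefore within $\sigma_s$ of $\pm3\sigma_s-(p(c)-p^k(c))$. Property (P4) determines the sign of this difference in every case, and gives the following purchases. The last two rows come from (P2).

| Type | $j_s<k_s$ | $j_s=k_s$ | $j_s>k_s$ |
|---|---|---|---|
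| $u^a$ | $a_s$ | $a_s$ | $y_u(p)$ |
| $u^b$ | $y_u(p)$ | $b_s$ | $b_s$ |
| $u^{ab}$ | $a_s$ | $y_u(p)$ | $b_s$ |
| $\theta_{s,k_s-1}$ | $a_s$ | $b_s$ | $b_s$ |
| $\theta_{s,k_s}$ | $a_s$ | $a_s$ | $b_s$ |

Identify a type with its unit mass, and extend the three operations linearly to measures. Start with $U_d=\theta_{d,k_d-1}$ and $V_d=\theta_{d,k_d}$. By (P2),

$$V_d[p]-U_d[p]=\mathbf 1\{j_d=k_d\}\big([a_d]-[\emptyset]\big).$$

For $s=d-1,\dots,1$, use the operations of level $s$ to define

$$U_s=U_{s+1}+3^{d-s-1}\big(\theta_{s,k_s-1}+\theta_{s,k_s}\big),\qquad V_s=U_{s+1}^a+U_{s+1}^b+V_{s+1}^{ab}.$$

Both measures have mass $3^{d-s}$. In each column of the table, the purchases of $a_s$ and $b_s$ cancel in $V_s[p]-U_s[p]$. What remains is

$$V_s[p]-U_s[p]=\mathbf 1\{j_s=k_s\}\big(V_{s+1}[p]-U_{s+1}[p]\big).$$

So $U=U_1$ and $V=V_1$ satisfy the required identity. The measure $U_s$ has $2(d-s)+1$ atoms, and hence $V$ has at most $1+2(d-1)^2\le2d^2$.

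It remains to check that the new bids are at most 1. The threshold types used above have utility at most $1/2$ at $p^k$. High bids are added only to these types, and low bids do not change the utility at $p^k$. Every new bid is therefore at most $2/5+1/2+3\sigma_1<1$. ∎

### D.4 The information bound

Put $\varepsilon=\frac1{10}\sqrt{L^d/T}$. For a large enough absolute constant $c_0$, the assumption $T\ge K^{c_0m}$ implies

$$\sqrt T\ge\frac{9^dL^{3d/2}}{\zeta\kappa},\qquad\text{and hence}\qquad3^d\varepsilon\le\zeta.\tag{11}$$

For $k\in\{1,\dots,L\}^d$, let $\nu_k=\nu_0+\varepsilon(V-U)$, with $U,V$ from Lemma 5. By (P3) and (11), this is a probability distribution. Its number of types is at most

$$2m(L+1)+2m+2m^2\le K/2+8m^2\le K.$$

Write $\mathbb E_0$ and $\mathbb E_k$ for expectations under i.i.d. buyers from $\nu_0$ and $\nu_k$. Let $T_k$ count the rounds with $p_t\in G_k$, and $T_{\rm out}$ those with $p_t\notin G$.

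**Revenue.** Under $\nu_k$, the price $p^k$ earns $R^*+\varepsilon p^k(a_d)\ge R^*+\varepsilon/4$, and no price in $G_k$ earns more. A price in $G\setminus G_k$ earns at most $R^*$. A price outside $G$ earns at most $R^*-\zeta+3^{d-1}\varepsilon\le R^*$. Together with (P1), this gives

$$\mathbb E_kR(T)\ge\frac\varepsilon4\,(T-\mathbb E_kT_k),\qquad\mathbb E_0R(T)\ge\zeta\,\mathbb E_0T_{\rm out}.\tag{12}$$

**Divergence.** We use $\mathrm{KL}(P\|Q)\le\sum_c(P(c)-Q(c))^2/Q(c)$ with $P=\nu_0[p]$ and $Q=\nu_k[p]$.

- On $G\setminus G_k$, the divergence is $0$.
- On $G_k$, it is at most $10\varepsilon^2$, by Lemma 5 and (P3).
- Outside $G$, it is at most $9^d\varepsilon^2/\kappa$. Indeed, at most $3^{d-1}\varepsilon$ mass moves. Any bundle bought under either distribution is also bought by its loyal type, whose mass under $\nu_k$ is at least $\kappa$.

**Conclusion.** If $\mathbb E_0R(T)\ge\sqrt{L^dT}/80$, then $\nu_0$ proves the theorem. Otherwise (12) gives $\mathbb E_0T_{\rm out}\le\sqrt{L^dT}/(80\zeta)$. Since the sets $G_k$ are disjoint, some $k\in\{1,\dots,L\}^d$ has $\mathbb E_0T_k\le T/L^d\le T/4$.

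By the chain rule and (11), the divergence between the laws of the whole interaction under $\nu_0$ and under $\nu_k$ is at most

$$10\varepsilon^2\frac T{L^d}+\frac{9^d\varepsilon^2}\kappa\cdot\frac{\sqrt{L^dT}}{80\zeta}\le\frac1{10}+\frac1{8000}<\frac18.$$

Pinsker's inequality then gives $\mathbb E_kT_k\le T/4+T/4$. By (12),

$$\mathbb E_kR(T)\ge\frac{\varepsilon T}8=\frac{\sqrt{L^dT}}{80}\ge\frac1{80}\sqrt{\Big(\frac K{4m}\Big)^dT}.\qquad∎$$
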